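\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}_N}
\newcommand{\dav}{\bar{\delta}_{K,d}}
\allowdisplaybreaks
\begin{document}

\title{Beyond Swift-Link: Sharp isometry bounds and order-optimal beam training under carrier frequency offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Millimeter wave radios can shorten beam training by exploiting channel sparsity, but an unknown carrier frequency offset (CFO) rotates their measurements. The Swift-Link method of Myers, Mezghani and Heath orders the beams so that this rotation becomes a shift of the beamspace. For an $N\times N$ array and $K$ paths that are $d$ bins apart, its guarantee is a restricted isometry property that holds on average with $\mathcal{O}(K(N/d)\log N)$ measurements. We prove that the same training is a restricted isometry with high probability, for all such channels at once, with $\mathcal{O}(N/d+K\log^2N)$ measurements whenever this number is at most $N$. We also determine the exact order of the average isometry constant. The term $N/d$ is necessary, and every trajectory that turns CFO into a shift needs $\Omega(N)$ slots for stable recovery. We then avoid this barrier by sending each beam in two slots, $t$ and $2t$, which cancels the offset in closed form. With one-bit phase shifters and a Kronecker codebook, $\mathcal{O}(K\log(eN^2/K))$ slots and one convex program give stable channel recovery for every CFO, with no separation assumption. This order is optimal.
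\end{abstract}

\begin{IEEEkeywords}
Compressive beam training, carrier frequency offset, restricted isometry property, large sieve, phased arrays.
\end{IEEEkeywords}

\section{Introduction}
A millimeter wave (mmWave) phased array with one radio-frequency chain observes a single projection of the channel in each training slot. The channel has one coefficient per antenna, but it is usually formed by a few propagation paths. Compressed sensing (CS) can therefore estimate it from far fewer slots than there are antennas. Standard CS needs the phases of the measurements. Before the link is set up, these phases drift because of the carrier frequency offset (CFO) between the two radios.

One response to CFO is to discard the phases. Hashing finds the directions of the strong paths from a number of magnitudes that is logarithmic in the array size \cite{agile}. Phase retrieval followed by CS recovers a sparse vector from an order-optimal number of magnitudes \cite{bahmani}, but the sensing vectors in that analysis do not have constant modulus. Such a cascade was adapted to mmWave arrays in \cite{rasekh}. A second response is to estimate the phase errors together with the channel, by lifting \cite{tensor,ling} or by modified greedy algorithms \cite{yan,yi}. We are not aware of a result in either direction that gives uniform, stable recovery with an order-optimal number of phased array measurements.

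Myers, Mezghani and Heath \cite{swift} proposed a third approach, called Swift-Link. Its beams follow a random \emph{p-trajectory}, along which CFO acts as a shift of the beamspace. Their main result \cite[Theorem~2]{swift} considers $K$ paths separated by $d$ bins on an $N\times N$ array. It shows that the restricted isometry property (RIP) holds \emph{on average} with $\mathcal{O}(K(N/d)\log N)$ measurements. The result does not control the trajectory that is actually drawn. Moreover, a p-trajectory has at most $2N-1$ points, so the condition can be met only when $K=\mathcal{O}(d)$.

Two lines of work are close to our analysis. The large sieve \cite{montgomery} bounds the singular values of Fourier matrices with separated frequencies, when all samples in a box or a ball are available \cite{liao,li}. The RIP of randomly subsampled orthonormal systems was studied in \cite{rv,hr}, and the best bound that we know is due to Burstein, Iosevich and Krause \cite{bik}. A p-trajectory fits neither setting. It takes one sample from each line of a strip, and its rows are neither identically distributed nor isotropic.

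In this paper, we strengthen the guarantee of \cite{swift}, find its limits, and design training that is free of those limits. Our contributions are the following.
\begin{itemize}
\item We determine the average isometry constant of a p-trajectory of length $M$ up to absolute constants. For $N/d\le M\le N$ its order is $N/(dM)$, independently of $K$.
\item We prove the RIP with high probability, uniformly over separated channels with on-grid or off-grid frequencies. For $M\le N$ and a fixed isometry constant, order $N/d+K\log N\log M$ measurements suffice. The costs of resolution and sparsity are added here, whereas they are multiplied in \cite{swift}. The bound is optimal up to the logarithms that multiply $K$.
\item We show that any trajectory that converts CFO into a beamspace shift needs $\Omega(N)$ slots to recover even one path stably.
\item We give a schedule that makes any $m$ beams immune to CFO in $3m+\mathcal{O}(\log m)$ slots. It achieves stable recovery with the optimal order of $K\log(eN^2/K)$ slots, in the hardware model of \cite{swift}. The corresponding worst-case count in \cite{swift} is $\mathcal{O}(KN\log N)$.
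\end{itemize}
Our concentration argument adapts the entropic descent method of \cite{bik}, and our analysis of one-bit beams uses the small-ball method \cite{mendelson,tropp}. We claim no novelty for these two tools.

\textbf{Notation:} Bold capitals are matrices and bold lower-case letters are vectors. We write $\mathbf{A}^T$, $\overline{\mathbf{A}}$ and $\mathbf{A}^*$ for the transpose, conjugate and conjugate transpose. The norm $\|\mathbf{A}\|_1$ is the sum of the moduli of the entries, and $(\mathbf{A})_K$ keeps the $K$ largest entries. The unitary discrete Fourier transform matrix is $\U$, and $\mathcal{I}_N=\{0,\dots,N-1\}$. The distance from $x$ to $N\mathbb{Z}$ is $|x|^+$, and $(x)_+=\max\{x,0\}$. Logarithms are natural. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line.

\section{System and channel model}
We use the narrowband model of \cite{swift}, with $N\ge2$. As in that work, frame timing is known and phase noise is neglected.

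\subsection{System model}
In slot $n\in\mathcal{I}_M$ the transmitter applies the beam $\mathbf{b}_n\mathbf{d}_n^T$, where the entries of $\mathbf{b}_n,\mathbf{d}_n\in\mathbb{C}^N$ have modulus $1/\sqrt N$. Beams of this form make up the Kronecker codebook. They are chosen before training begins. The receiver observes
\begin{equation}
y[n]=e^{\jj\epsilon n}\,\mathbf{b}_n^*\mathbf{H}\overline{\mathbf{d}}_n+v[n],\qquad \mathbf{H}=N\U^*\X\U^*,
\label{eq:model}
\end{equation}
where $\epsilon\in\mathbb{R}$ is the CFO, $\mathbf{v}$ is noise, and $\X$ is the beamspace channel. The factor $N$ makes each entry of $\X$ a path gain.

In Zadoff-Chu (ZC) training, $\mathbf{b}_n$ and $\mathbf{d}_n$ are circulant shifts of one ZC sequence by $r[n],c[n]\in\mathcal{I}_N$. It is shown in \cite[Sec.~III]{swift} that \eqref{eq:model} then becomes
\begin{equation}
y[n]=e^{\jj\epsilon n}G(r[n],c[n])+v[n],\qquad G(r,c)=\sum_{x,y\in\mathcal{I}_N}\mathbf{S}(x,y)e^{\jj2\pi(rx+cy)/N}.
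\label{eq:virtual}
\end{equation}
The masked beamspace $\mathbf{S}$ is obtained by multiplying the entries of $\X$ by known numbers of modulus one. The function $G$ is the virtual channel, and the sequence $(r[n],c[n])_{n\in\mathcal{I}_M}$ is the trajectory.

\subsection{Channel model}
For $K\ge2$ and $1\le d\le N/2$, let $\mathcal{S}_{K,d}$ be the set of sums
\begin{equation}
G(r,c)=\sum_k s_ke^{\jj2\pi(rx_k+cy_k)/N},\qquad \sum_k|s_k|^2=1,
\label{eq:class}
\end{equation}
that have at most $K$ terms and satisfy $\max\{|x_k-x_\ell|^+,|y_k-y_\ell|^+\}\ge d$ for $k\ne\ell$. The frequencies $x_k,y_k$ may be any real numbers. Integer frequencies give the class in \cite[Theorem~2]{swift}.

Our recovery results assume neither separation nor exact sparsity. We call a training sequence and an estimator \emph{stable of order $K\ge1$}, with constants $C_1$ and $C_2$, if
\begin{equation}
\|\hat\X-\X\|_F\le C_1\frac{\|\X-(\X)_K\|_1}{\sqrt K}+C_2\sigma
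\label{eq:stable}
\end{equation}
for all $\X\in\mathbb{C}^{N\times N}$, all $\epsilon\in\mathbb{R}$, all $\sigma\ge0$ and all $\|\mathbf{v}\|_2\le\sigma\sqrt M$. The estimator is given $\sigma$. In our normalization, \eqref{eq:stable} is the guarantee that \cite[Theorem~1]{swift} provides for $\epsilon=0$.

\section{How many contours are enough? The RIP of the p-trajectory}
In this section, we analyze Swift-Link's p-trajectory without modifying it. Contour $k$ is the set $\{(r,c)\in\mathcal{I}_N^2:r+c=k\}$. Let $M$ be odd with $3\le M\le2N-1$, and put
\[
q=N-\frac{M-1}{2},\qquad L=\frac Nd .
\]
In slot $n$, the p-trajectory draws a uniform point from contour $q-1+n$, independently of the other slots. The visited contours have $q,q+1,\dots,N,\dots,q+1,q$ points. Since $n=r[n]+c[n]-q+1$, the CFO shifts every frequency of $G$ by the same amount.

The normalized energy of the noiseless measurements is $E(G)=M^{-1}\sum_n|G(r[n],c[n])|^2$, for every value of $\epsilon$. We define
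\[
\delta_{K,d}=\sup_{G\in\mathcal{S}_{K,d}}|E(G)-1|,\qquad \dav=\sup_{G\in\mathcal{S}_{K,d}}|\EE E(G)-1|.
\]
The first quantity is the isometry constant of the drawn trajectory. The second is the average isometry constant. The estimate proved in the appendix of \cite{swift} is
\begin{equation}
|\EE E(G)-1|\le\frac{K-1}{M\sin(\pi d/N)}\left(4+2\log\frac{N}{q+1}\right).
\label{eq:old}
\end{equation}

\subsection{The average isometry constant}
The factor $K-1$ in \eqref{eq:old} comes from bounding each pair of paths separately. We instead compare the energy of $G$ in a triangle with the number of points in the triangle. The difference is governed by the perimeter, however many paths there are. Define
\begin{equation}
\Lambda=\log\frac{eN}{\max\{q,L\}}+\min\left\{\sqrt K,\frac Lq\right\}.
\label{eq:Lambda}
\end{equation}
If $M\le N$, then $q>N/2$ and hence $1\le\Lambda\le4$.

\begin{theorem}\label{th:mean}
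The p-trajectory has the following properties.
\begin{enumerate}
\item[(i)] $\dav\le CL\Lambda/M$.
\item[(ii)] Both $\dav$ and, for every realization, $\delta_{K,d}$ are at least $L/(\pi(L+M))$.
\item[(iii)] If $d\le N/4$ and $M\ge L$, then $\dav\ge\kappa L\Lambda/M$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Part (i) improves \eqref{eq:old} by a factor of order $K$ when $M\le N$, and by at least order $\sqrt K$ at every length. Part (iii) shows that no term in \eqref{eq:Lambda} can be removed. When $M<L$, part (ii) shows that the isometry constant exceeds $1/(2\pi)$.

These lower bounds use real frequencies, but order $N/d$ measurements are also needed on the grid. Suppose that $d$ is an integer and $M\le N/(3d)$. The relative phase of paths at $(0,0)$ and $(d,d)$ then stays within $\pi/3$ of its value in the middle slot. A combination of these two paths therefore has $E(G)\ge3/2$.

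\subsection{From the average to the drawn trajectory}
We now state our main result on Swift-Link.

\begin{theorem}\label{th:rip}
Let $\delta,\gamma\in(0,1)$, and suppose that
\begin{equation}
M\ge C\left[\frac{N\Lambda}{\delta d}+\frac{K\log(2/\delta)}{\delta^2}\left(\log N\log M+\log\frac1\gamma\right)\right].
\label{eq:main}
\end{equation}
Then, with probability at least $1-\gamma$, the p-trajectory satisfies
\[
1-\delta\le\frac1M\sum_{n\in\mathcal{I}_M}\left|e^{\jj\epsilon n}G(r[n],c[n])\right|^2\le1+\delta
\]
simultaneously for all $G\in\mathcal{S}_{K,d}$ and all $\epsilon\in\mathbb{R}$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For comparison, the right side of \eqref{eq:old} can be at most $\delta$ only if $K-1\le\pi\delta d/2$. At fixed $\delta$ and $\gamma$, Theorem~\ref{th:rip} allows a constant separation together with $K$ of order $N/\log^2N$. As another example, take $K=d=\sqrt N$. The estimate \eqref{eq:old} needs $\Omega(N)$ measurements to control the average, while \eqref{eq:main} gives the RIP itself with $\mathcal{O}(\sqrt N\log^2N)$.

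Both terms in \eqref{eq:main} are needed. Suppose that some realization has $\delta_{K,d}\le\delta\le1/(2\pi)$. Theorem~\ref{th:mean}(ii) gives $M\ge N/(2\pi\delta d)$. Also, the frequencies $(id,i'd)$ with $i,i'\in\mathcal{I}_{\lfloor L\rfloor}$ are $d$-separated, so they index the columns of an ordinary RIP matrix. The standard lower bound on the number of rows \cite[Corollary~10.8]{fr} gives $M\ge\kappa K\log(e\lfloor L\rfloor^2/K)$ for $K\le\lfloor L\rfloor^2$. For $M\le N$ and fixed $\delta$, only the logarithms that multiply $K$ are left undetermined.

\subsection{Can a trajectory that turns CFO into a shift be short?}
Stable recovery must distinguish adjacent beamspace bins. One might hope to do so quickly with a different family of contours. The next result rules this out.

\begin{theorem}\label{th:barrier}
Consider ZC training of length $M\ge2$, and assume one of the following.
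\begin{enumerate}
\item[(a)] For every $\epsilon$ there are real $\alpha,\beta,\theta$ such that $e^{\jj\epsilon n}=e^{\jj(\alpha r[n]+\beta c[n]+\theta)}$ for all $n\in\mathcal{I}_M$.
\item[(b)] The trajectory lies in at most $M$ consecutive contours, as the type I and type II trajectories of \cite{swift} do.
\end{enumerate}
Then \eqref{eq:stable} requires $M\ge\sqrt2N/(\pi C_2)$, even if $K=1$ and the receiver knows $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Leaving the contours: CFO cancellation by slot doubling}
Theorem~\ref{th:barrier} shows that short training must treat the CFO differently. In this section, we remove it from the measurements before any sparse recovery is attempted.

\subsection{The doubling schedule}
Repeating a pilot is a classical way to estimate CFO \cite{moose}. If the repetitions are close together, the estimation error is amplified when the phase is extrapolated over the frame. If they are far apart, the estimate is ambiguous. We avoid both effects by making the gap between two copies of a beam equal to the time of the first copy. The phase gained between the copies is then exactly the phase that must be removed. Double differential detection \cite{simon} relies on a related cancellation.

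Let $t_1<t_2<\cdots$ be the positive integers that are an odd number times a power of four, namely $1,3,4,5,7,9,11,12,\dots$. The pairs $\{t_i,2t_i\}$ partition the positive integers, a fact familiar from double-free sets \cite{wang}. Given $m$ beams, the \emph{doubling schedule} sends beam $i$ in slots $t_i$ and $2t_i$. We count the unused slots as well, so the length is $M=2t_m+1$. Let $z_i$ be the response of the channel to beam $i$ without noise or CFO, and write $\mathbf{z}=\mathcal{A}(\X)$. The receiver computes
\begin{equation}
\hat z_i=e^{2\jj\angle y[t_i]}\;\overline{y[2t_i]},
\label{eq:reflect}
\end{equation}
where the angle of zero is chosen arbitrarily.

\begin{theorem}\label{th:double}
The doubling schedule has length $M<4m$, and $M=3m+\mathcal{O}(\log(2m))$. For all beams, channels, offsets and noise vectors,
\[
\|\hat{\mathbf{z}}-\mathbf{z}\|_2\le\sqrt5\,\|\mathbf{v}\|_2 .
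\]
\end{theorem}
\begin{proof}
Every odd number is some $t_i$, so $t_m\le2m-1$. Let $A(x)$ count the $t_i\le x$. The partition property gives $A(x)+A(\lfloor x/2\rfloor)=x$ for positive integers $x$. Iterating yields $A(x)=2x/3+\mathcal{O}(\log(2x))$, and $A(t_m)=m$ gives the length.

Write $y[t_i]=e^{\jj\epsilon t_i}a$ and $y[2t_i]=e^{2\jj\epsilon t_i}b$, so that $|a-z_i|=|v[t_i]|$ and $|b-z_i|=|v[2t_i]|$. Put $u=e^{\jj(\angle y[t_i]-\epsilon t_i)}$. Then $a=|a|u=u^2\bar a$ and $\hat z_i=u^2\bar b$. Hence $|\hat z_i-a|=|b-a|$, and
\[
|\hat z_i-z_i|\le2|v[t_i]|+|v[2t_i]|\le\sqrt5\left(|v[t_i]|^2+|v[2t_i]|^2\right)^{1/2}.
\]
We square and sum over the disjoint pairs of slots.
\end{proof}

Theorem~\ref{th:double} uses neither sparsity nor randomness. Any guarantee for synchronized training with bounded noise therefore holds under arbitrary CFO, at the price of constant factors in the length and the noise level. Algorithm~\ref{alg} combines the schedule with $\ell_1$ minimization. Its last step estimates the CFO for later use. The channel estimate does not depend on that step.

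\begin{algorithm}[h]
\caption{Beam training with the doubling schedule}\label{alg}
\begin{algorithmic}[1]
\State Send beam $i$ in slots $t_i$ and $2t_i$, for $i=1,\dots,m$.
\State Compute $\hat{\mathbf{z}}$ from \eqref{eq:reflect}.
\State Let $\hat\X$ minimize $\|\W\|_1$ subject to $\|\mathcal{A}(\W)-\hat{\mathbf{z}}\|_2\le\sigma\sqrt{5M}$.
\State Let $\hat\epsilon$ minimize $\sum_i|y[2t_i]-e^{\jj\omega t_i}y[t_i]|^2$ over $\omega\in[-\pi,\pi]$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the doubling schedule}
\begin{theorem}\label{th:opt}
Let $1\le K\le N^2$ and $\gamma\in(0,1)$. Draw an even number $m$ of independent beams in one of the following ways.
\begin{enumerate}
\item[(a)] The two factors of each beam are independent and uniform on $\{\pm N^{-1/2}\}^N$, and
\[
m\ge C\left(K\log(eN^2/K)+\log(1/\gamma)\right).
\]
\item[(b)] Each beam is a ZC beam with shifts uniform on $\mathcal{I}_N^2$, and
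\[
m\ge CK\left(\log N\log m+\log(1/\gamma)\right).
\]
\end{enumerate}
With probability at least $1-\gamma$, Algorithm~\ref{alg} is stable of order $K$ with absolute constants $C_1,C_2$. On the same event,
\begin{equation}
\operatorname{dist}(\hat\epsilon-\epsilon,2\pi\mathbb{Z})\le\frac{C\sigma}{M\|\X\|_F}
\label{eq:cfo}
\end{equation}
whenever $\X\ne\mathbf{0}$, $\|\X\|_1\le3\sqrt K\|\X\|_F$ and $\sigma\le\kappa\|\X\|_F$.

Conversely, every training sequence that admits a stable estimator of order $K$ has length
\begin{equation}
M\ge\frac{K\log(N^2/(4K))}{4\log(3+2\sqrt2C_1)} .
\label{eq:converse}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

For $K\le N^2/8$, part (a) and \eqref{eq:converse} show that CFO-robust channel estimation with a phased array takes $\Theta(K\log(N^2/K))$ slots. This is the same order as for a perfectly synchronized system with unconstrained measurements. Part (b) shows that the factor $N$ in the worst-case count of \cite{swift} can be removed within the ZC beams used there. The bound \eqref{eq:cfo} applies to all nonzero $K$-sparse channels and to the full range of $\epsilon$. The narrowband correction range of Swift-Link is $|\epsilon|<\pi/2$ for type I and $|\epsilon|<\pi/4$ for type II.

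\section{Conclusions and future work}
We have shown that Swift-Link's p-trajectory satisfies the RIP with high probability, with a number of measurements that is additive in resolution and sparsity. The resolution cost is inherent in converting CFO into a beamspace shift. The doubling schedule has no such cost, and it attains the optimal order of training length.

We have not determined the best logarithmic factor in the second term of \eqref{eq:main}. Our guarantees concern noise of bounded energy, and we have not optimized the constants or compared the schemes numerically. The statistical efficiency of \eqref{eq:reflect} in strong Gaussian noise and its sensitivity to phase noise remain to be studied.

\section*{Appendix A: Proof of Theorem \ref{th:mean}}
Fix $G\in\mathcal{S}_{K,d}$ and extend it to $\mathbb{Z}^2$ by \eqref{eq:class}. Note that $2\le L\le N$. Define
\[
P=|G|^2,\qquad \mathcal{T}_\ell=\{(r,c)\in\mathbb{Z}^2:r,c\ge0,\ r+c<\ell\},\qquad D_\ell=\sum_{\mathbf{p}\in\mathcal{T}_\ell}(P(\mathbf{p})-1).
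\]
The first lemma uses a band-limited kernel, as is customary in proofs of the large sieve \cite{montgomery}.

\begin{lemma}\label{lem:triangle}
For every integer $\ell\ge0$, we have $|D_\ell|\le\min\{K\ell^2,\;CL(\ell+L)\}$.
\end{lemma}
\begin{proof}
We may assume $\ell\ge1$. The first bound follows from $0\le P\le K$ and $|\mathcal{T}_\ell|\le\ell^2$. For the second, let
\[
\phi(t)=\frac{3}{4L}\left(\frac{\sin(\pi t/(2L))}{\pi t/(2L)}\right)^4,\qquad \Phi(r,c)=\phi(r)\phi(c).
\]
The Fourier transform $\int\phi(t)e^{-\jj2\pi\xi t}dt$ equals $1$ at $\xi=0$ and vanishes for $|\xi|\ge1/L$. By Poisson summation, $\sum_{r\in\mathbb{Z}}\phi(r)e^{\jj2\pi rx/N}$ equals $1$ for $x=0$ and equals $0$ for $|x|^+\ge d$. Thus $\Phi$ sums to one, and averaging against it removes every cross term of $|G|^2$:
\begin{equation}
\sum_{\mathbf{h}\in\mathbb{Z}^2}\Phi(\mathbf{h})P(\mathbf{p}+\mathbf{h})=1\qquad\text{for all }\mathbf{p}\in\mathbb{Z}^2 .
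\label{eq:smooth}
\end{equation}
Since $\Phi(\mathbf{h})\ge\kappa L^{-2}$ for $\|\mathbf{h}\|_\infty\le L$, the sum of $P$ over any box of radius $L$ with integer center is at most $CL^2$.

Summing \eqref{eq:smooth} over $\mathcal{T}_\ell$ gives
\[
D_\ell=\sum_{\mathbf{h}}\Phi(\mathbf{h})\Bigl(\sum_{\mathbf{p}\in\mathcal{T}_\ell}P(\mathbf{p})-\sum_{\mathbf{p}\in\mathcal{T}_\ell+\mathbf{h}}P(\mathbf{p})\Bigr).
\]
The symmetric difference of $\mathcal{T}_\ell$ and $\mathcal{T}_\ell+\mathbf{h}$ lies within distance $\|\mathbf{h}\|_\infty$, in the maximum norm, of the boundary of the convex hull of $\mathcal{T}_\ell$. This boundary has length at most $4\ell$. The symmetric difference is therefore covered by $C(1+\ell/L)(1+\|\mathbf{h}\|_\infty/L)^2$ boxes of radius $L$. It follows that
\[
|D_\ell|\le CL(\ell+L)\sum_{\mathbf{h}}\Phi(\mathbf{h})(1+|h_1|/L)^2(1+|h_2|/L)^2 .
\]
The last sum is at most $C$, because $\phi(t)\le CL^{-1}(1+|t|/L)^{-4}$.
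\end{proof}

For $1\le\ell\le N$, let $P_\ell$ be the mean of $P$ on contour $\ell-1$, which has $\ell$ points.

\begin{lemma}\label{lem:contours}
For integers $1\le a\le b\le N$,
\[
\Bigl|\sum_{\ell=a}^b(P_\ell-1)\Bigr|\le CL\left(\log\frac{eN}{\max\{a,L\}}+\min\Bigl\{\sqrt K,\frac La\Bigr\}\right).
\]
\end{lemma}
\begin{proof}
We have $P_\ell-1=(D_\ell-D_{\ell-1})/\ell$, so summation by parts gives
\begin{equation}
\sum_{\ell=a}^b(P_\ell-1)=\frac{D_b}{b}-\frac{D_{a-1}}{a}+\sum_{\ell=a}^{b-1}\frac{D_\ell}{\ell(\ell+1)} .
\label{eq:abel}
\end{equation}
By Lemma~\ref{lem:triangle}, $|D_\ell|\le C\psi(\ell)$ for the nondecreasing function $\psi(\ell)=L\ell\,\mathbf{1}\{\ell>L\}+\min\{K\ell^2,L^2\}$. For $\ell\ge a$ we have $\psi(\ell)/\ell\le L+L\min\{\sqrt K,L/a\}$, which bounds the first two terms of \eqref{eq:abel}. The remaining sum is bounded using
\[
\sum_{\substack{a\le\ell\le N\\ \ell>L}}\frac L\ell\le L\log\frac{eN}{\max\{a,L\}},\qquad
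\sum_{\ell\ge a}\min\Bigl\{K,\frac{L^2}{\ell^2}\Bigr\}\le2L\min\Bigl\{\sqrt K,\frac La\Bigr\}.
\]
The last inequality follows from $\int_0^\infty\min\{K,L^2/t^2\}\,dt=2L\sqrt K$ and $\sum_{\ell\ge a}\ell^{-2}\le2/a$.
\end{proof}

\textit{Part (i).} The reflected function $G(N-1-r,N-1-c)$ also belongs to $\mathcal{S}_{K,d}$. Let $P'_\ell$ be its contour means. Then
\begin{equation}
M(\EE E(G)-1)=\sum_{\ell=q}^{N}(P_\ell-1)+\sum_{\ell=q}^{N-1}(P'_\ell-1),
\label{eq:halves}
\end{equation}
and we apply Lemma~\ref{lem:contours} to both sums.

\textit{Part (ii).} A two-path channel $G=(1+e^{\jj(\omega+\theta r+\theta'c)})/\sqrt2$ satisfies
\begin{equation}
M(E(G)-1)=\operatorname{Re}\Bigl(e^{\jj\omega}\sum_ne^{\jj(\theta r[n]+\theta'c[n])}\Bigr).
\label{eq:two}
\end{equation}
It belongs to $\mathcal{S}_{K,d}$ if $2\pi/L\le\theta\le\pi$. Let $\theta=\theta'$ be the least odd multiple of $\pi/M$ that is at least $2\pi/L$. Then $\theta\le2\pi/L+2\pi/M$, and $\theta\le\pi$ because $M$ is odd. The sum in \eqref{eq:two} is a geometric sum that is the same for all realizations. Its modulus is $1/\sin(\theta/2)\ge2/\theta\ge LM/(\pi(L+M))$. A suitable $\omega$ proves (ii).

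\textit{Part (iii).} Now $4\le L\le M$, so (ii) gives $M\dav\ge L/(2\pi)$. Let $\Gamma=\log(eN/\max\{q,L\})\ge1$. We treat the two terms of $\Lambda$ in turn.

In \eqref{eq:two}, take $\theta'=0$ and let $\theta$ be the least odd multiple of $\pi/N$ that is at least $2\pi/L$. Then $\theta\le4\pi/L\le\pi$ and $e^{\jj N\theta}=-1$. On the two contours with $\ell<N$ points, $r$ is uniform on $\{0,\dots,\ell-1\}$ and on $\{N-\ell,\dots,N-1\}$, respectively. Summing the geometric series, and including the middle contour once, gives
\[
(1-e^{\jj\theta})\sum_n\EE e^{\jj\theta r[n]}=\frac2N+2\sum_{\ell=q}^{N-1}\frac{1-\cos\ell\theta}{\ell}.
\]
All terms on the right are nonnegative. We keep those with $\ell\ge a$, where $a=\lceil\max\{q,L\}\rceil$. They satisfy
\[
\sum_{\ell=a}^{N-1}\frac1\ell\ge\log\frac Na\ge\Gamma-1-\log2,\qquad
\Bigl|\sum_{\ell=a}^{N-1}\frac{\cos\ell\theta}{\ell}\Bigr|\le\frac{1}{a\sin(\theta/2)}\le\frac12,
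\]
where the second estimate uses summation by parts. As $|1-e^{\jj\theta}|\le4\pi/L$, we get $M\dav\ge L(\Gamma-3)/(2\pi)$. Together with $M\dav\ge L/(2\pi)$, this gives
\begin{equation}
L\Gamma\le8\pi M\dav .
\label{eq:Gamma}
\end{equation}

Next, let $k=\lfloor\min\{\sqrt K,L/(4q)\}\rfloor$. Since $\min\{\sqrt K,L/q\}\le4(k+1)$, it remains to prove $kL\le CM\dav$ when $k\ge1$. In that case $q\le L/4$ and $k\le L/4$. Consider
\[
G(r,c)=\frac1k\sum_{i,i'\in\mathcal{I}_k}e^{\jj2\pi(ri+ci')/L},
\]
which belongs to $\mathcal{S}_{K,d}$. For $0\le r\le L/(2k)$ we have $|\sum_{i\in\mathcal{I}_k}e^{\jj2\pi ri/L}|\ge2k/\pi$. Hence $P_\ell\ge(2/\pi)^4k^2\ge k^2/7$ for $\ell\le L/(2k)$. The interval $[q,L/(2k)]$ contains at least $L/(4k)$ integers. The terms of \eqref{eq:halves} with $\ell<\lceil L\rceil$ therefore sum to at least $kL/28-2L$. By Lemma~\ref{lem:contours}, the other terms sum to at least $-CL\Gamma$. Thus $kL/28\le M\dav+CL\Gamma$, and \eqref{eq:Gamma} completes the proof. \qed

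\section*{Appendix B: Proof of Theorem \ref{th:rip}}
We need a deviation bound for independent rows with arbitrary distributions. The central idea of its proof is from \cite{bik}: a single relative entropy pays for the corrections at all scales. We combine that idea with the offset symmetrization of \cite{lrs}. The sampling theorems of \cite{bik} concern uniformly sampled orthogonal transforms, so we give a full proof.

\begin{lemma}\label{lem:dev}
Let $\mathbf{a}_0,\dots,\mathbf{a}_{M-1}\in\mathbb{C}^Q$ be independent random vectors that take finitely many values and satisfy $\|\mathbf{a}_n\|_\infty\le1$. Put $E(\mathbf{w})=M^{-1}\sum_n|\mathbf{a}_n^T\mathbf{w}|^2$. Let $0<\tau\le1/2$ and $0<\gamma<1$. With probability at least $1-\gamma$, every $\mathbf{w}\in\mathbb{C}^Q$ satisfies
\[
|E(\mathbf{w})-\EE E(\mathbf{w})|\le\tau\bigl(E(\mathbf{w})+\EE E(\mathbf{w})\bigr)+\frac{C\log(1/\tau)}{\tau M}\Bigl(\log(2Q)\log(2M)+\log\frac1\gamma\Bigr)\|\mathbf{w}\|_1^2 .
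\]
\end{lemma}
\begin{proof}
The real and imaginary parts of $\mathbf{a}_n^T\mathbf{w}$ are inner products of $(\operatorname{Re}\mathbf{a}_n,\operatorname{Im}\mathbf{a}_n)$ with real vectors of $\ell_1$ norm at most $\sqrt2\|\mathbf{w}\|_1$. It is therefore enough to treat real vectors, and by homogeneity we assume $\|\mathbf{w}\|_1\le1$. Write $f_n=\mathbf{a}_n^T\mathbf{w}$ and $\eta_i=2^{-i}$. In the first three steps the vectors $\mathbf{a}_n$ are fixed.

\textit{Step 1: approximations with short descriptions.} Let $\boldsymbol{\varphi}_1,\dots,\boldsymbol{\varphi}_{2Q}\in[-1,1]^M$ be the columns of the matrix with rows $\mathbf{a}_n^T$, together with their negatives. Then $\mathbf{f}=\sum_kp_k\boldsymbol{\varphi}_k$ for a probability vector $\mathbf{p}$. We maintain a probability vector $\boldsymbol{\rho}$, initially uniform, and set $\mathbf{g}=\sum_k\rho_k\boldsymbol{\varphi}_k$. Stages $i=1,2,\dots$ are run in order, without resetting $\boldsymbol{\rho}$. In stage $i$, while some $n$ has $|f_n-g_n|>\eta_i$, we take the first such $n$, put $s=\operatorname{sign}(f_n-g_n)$, and update
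\[
\rho_k\leftarrow\rho_ke^{s\eta_i\varphi_k[n]}/B,\qquad B=\sum_k\rho_ke^{s\eta_i\varphi_k[n]} .
\]
Hoeffding's lemma gives $\log B\le s\eta_ig_n+\eta_i^2/2$. The update thus lowers $\sum_kp_k\log(p_k/\rho_k)$ by $s\eta_if_n-\log B\ge\eta_i^2/2$. This relative entropy is nonnegative and is initially at most $\log(2Q)$. If stage $i$ makes $\nu_i$ updates, then
\[
\sum_i\nu_i\eta_i^2\le2\log(2Q).
\]
In particular, each stage ends with a vector $\mathbf{g}^{(i)}$ satisfying $\|\mathbf{f}-\mathbf{g}^{(i)}\|_\infty\le\eta_i$. This also holds for $\mathbf{g}^{(0)}=\mathbf{0}$.

Record each update by the pair $(n,s)$ and the end of each stage by a marker. After stage $i$, the record is a word of length $\ell_i=i+\nu_1+\dots+\nu_i$ over $2M+1$ letters. The word determines $i$ and $\mathbf{g}^{(0)},\dots,\mathbf{g}^{(i)}$ without further reference to $\mathbf{f}$. Moreover,
\begin{equation}
\sum_{i\ge1}\eta_i^2\ell_i\le\frac49+\frac83\log(2Q)\le4\log(2Q).
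\label{eq:budget}
\end{equation}

\textit{Step 2: decomposition of the squares.} Put $u_n^{(i)}=(|g_n^{(i)}|-2\eta_i)_+$. Then $u_n^{(0)}=0$ and $|f_n|-3\eta_i\le u_n^{(i)}\le(|f_n|-\eta_i)_+$, so
\begin{equation}
0\le f_n^2-(u_n^{(i)})^2\le6\eta_i|f_n| .
\label{eq:approx}
\end{equation}
Let $i_n$ be the first $i$ with $\tau u_n^{(i)}\ge12\eta_i$. It is finite unless $f_n=0$, in which case all $u_n^{(i)}$ vanish. For $i\ge1$, define
\[
h_n^{(i)}=\bigl[(u_n^{(i)})^2-(u_n^{(i-1)})^2\bigr]\mathbf{1}\{i\le i_n\}.
\]
The vector $\mathbf{h}^{(i)}$ is determined by the word after stage $i$. Telescoping and \eqref{eq:approx} give
\begin{equation}
\Bigl|f_n^2-\sum_ih_n^{(i)}\Bigr|\le\frac\tau2f_n^2,\qquad |h_n^{(i)}|\le12\eta_i|f_n| .
\label{eq:tele}
\end{equation}
If $h_n^{(i)}\ne0$, then $|f_n|>\eta_i$ and $|f_n|\le u_n^{(i-1)}+3\eta_{i-1}<27\eta_i/\tau$. For each $n$, this happens for at most $J=\lceil\log_2(27/\tau)\rceil$ values of $i$. Hence
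\begin{equation}
\sum_i\eta_i^{-2}\|\mathbf{h}^{(i)}\|_2^2\le144J\|\mathbf{f}\|_2^2 .
\label{eq:var}
\end{equation}

\textit{Step 3: random signs.} Let $\xi_n$ be independent uniform signs, let $\mu=\tau/(144J)$, and fix $t>0$. Consider a word of length $\ell$ that can occur after stage $i$, and let $\mathbf{h}$ be its vector. By the Chernoff bound with parameter $\mu/\eta_i^2$, the inequality
\[
\sum_n\xi_nh_n\le\frac{\mu}{2\eta_i^2}\|\mathbf{h}\|_2^2+\frac{\eta_i^2}{\mu}\bigl(\ell\log(4M+2)+t\bigr)
\]
fails with probability at most $e^{-t}(4M+2)^{-\ell}$. The sum of these probabilities over all words is at most $e^{-t}$. Outside the failure event, we sum over the stages of any given $\mathbf{f}$ and use \eqref{eq:budget}, \eqref{eq:tele} and \eqref{eq:var}. With $A=4\log(2Q)\log(4M+2)$, we obtain
\[
Z:=\sup_{\|\mathbf{w}\|_1\le1}\sum_n(\xi_n-\tau)f_n^2\le\frac{A+t/3}{\mu}.
\]
Integrating this tail bound gives $\EE_\xi e^{\mu Z}\le\frac32e^A$, whatever the vectors $\mathbf{a}_n$ are.

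\textit{Step 4: symmetrization.} Define
\[
Y_\pm=\sup_{\|\mathbf{w}\|_1\le1}\sum_n\bigl[\pm(f_n^2-\EE f_n^2)-\tau(f_n^2+\EE f_n^2)\bigr].
\]
Let $\tilde f_n=\tilde{\mathbf{a}}_n^T\mathbf{w}$, where $\tilde{\mathbf{a}}_n$ is an independent copy of $\mathbf{a}_n$. Exchanging $\mathbf{a}_n$ and $\tilde{\mathbf{a}}_n$ for any set of indices preserves the joint law. Jensen's inequality and then the Cauchy-Schwarz inequality give
\[
\EE e^{\mu Y_\pm/2}\le\EE\exp\Bigl(\frac\mu2\sup_{\mathbf{w}}\sum_n\bigl[(\xi_n-\tau)f_n^2+(-\xi_n-\tau)\tilde f_n^2\bigr]\Bigr)\le\EE e^{\mu Z}\le\frac32e^A .
\]
By Markov's inequality, $\max\{Y_+,Y_-\}\le2(A+\log(3/\gamma))/\mu$ with probability at least $1-\gamma$. Dividing by $M$ proves the lemma.
\end{proof}

We now prove Theorem~\ref{th:rip}. Apply Lemma~\ref{lem:dev} with $\tau=\delta/32$ to the vectors with entries $e^{\jj2\pi(r[n]x+c[n]y)/N}$, where $x$ and $y$ range over the multiples of $1/M$ in $[0,N)$. Here $Q=(NM)^2\le4N^4$.

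Given $G\in\mathcal{S}_{K,d}$, round its frequencies to this grid modulo $N$. On $\mathcal{I}_N^2$, the phase of each term changes by at most $2\pi/M$. Since $(\sum_k|s_k|)^2\le K$, the function $|G|^2$ changes by at most $4\pi K/M$. On the event of the lemma, every $G\in\mathcal{S}_{K,d}$ therefore satisfies
\[
|E(G)-\EE E(G)|\le\tau\bigl(E(G)+\EE E(G)\bigr)+R,\qquad R=\frac{CK\log(2/\delta)}{\delta M}\Bigl(\log N\log M+\log\frac1\gamma\Bigr).
\]
Rearranging gives $|E(G)-\EE E(G)|\le4\tau\EE E(G)+2R$. If the constant in \eqref{eq:main} is large enough, then $R\le\delta/8$, and Theorem~\ref{th:mean}(i) gives $|\EE E(G)-1|\le\delta/2$. Hence $|E(G)-1|\le\delta/2+8\tau+2R\le\delta$. \qed

\section*{Appendix C: Proof of Theorem \ref{th:barrier}}
We first find a grid frequency, different from $(0,0)$, whose samples stay within $\pi M/N$ of a fixed number of modulus one. In case (b), the frequency $(1,1)$ has this property, because $r[n]+c[n]$ stays in an interval of length $M$.

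In case (a), choose $\epsilon$ with $\epsilon/\pi$ irrational. Suppose that integers $k_n$ satisfy $\sum k_n=\sum k_nr[n]=\sum k_nc[n]=0$. The hypothesis gives $e^{\jj\epsilon\sum k_nn}=1$, so $\sum k_nn=0$. By linear algebra over $\mathbb{Q}$, there are rationals with $n=\lambda_0+\lambda_1r[n]+\lambda_2c[n]$ for all $n$. Since $M\ge2$, the pair $(\lambda_1,\lambda_2)$ is nonzero. Choose a rational $g$ such that $(a,b)=g(\lambda_1,\lambda_2)$ is a pair of coprime integers. Then
\[
ar[n]+bc[n]=g(n-\lambda_0),
\]
and the difference of two consecutive equations shows that $g$ is an integer. If $\gcd(g,N)=1$, let $k$ be the inverse of $g$ modulo $N$. Otherwise, let $k=N/\gcd(g,N)$. In both cases $k\not\equiv0$, and $kg$ is congruent to $0$ or $1$ modulo $N$. The frequency $(ka,kb)$ is nonzero modulo $N$ because $a$ and $b$ are coprime. Up to a constant phase, its samples are $1$ or $e^{\jj2\pi n/N}$, as required.

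We now have two one-sparse channels of unit norm and disjoint supports whose noiseless measurements differ by at most $\pi M/N$ in each slot. The midpoint of the two measurement vectors is consistent with either channel at noise level $\sigma=\pi M/(2N)$. Any estimate is at distance at least $1/\sqrt2$ from one of the channels. Thus $C_2\pi M/(2N)\ge1/\sqrt2$. \qed

\section*{Appendix D: Proof of Theorem \ref{th:opt}}
Let $\mathcal{C}=\{\V:\|\V\|_1\le3\sqrt K\|\V\|_F\}$. The use of the small-ball method on such cones is standard \cite{tropp,kueng}.

\begin{lemma}\label{lem:cone}
There is an absolute constant $\kappa_0>0$ with the following property. Assume (a) or (b), and fix $\mathcal{B}\subseteq\{1,\dots,m\}$ with $m'=|\mathcal{B}|\ge m/10$. With probability at least $1-\gamma/(14m)$,
\begin{equation}
\sum_{i\in\mathcal{B}}|\mathcal{A}(\V)_i|^2\ge\kappa_0m\|\V\|_F^2\qquad\text{for all }\V\in\mathcal{C}.
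\label{eq:cone}
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\|\V\|_F=1$. In case (b), \eqref{eq:virtual} shows that the rows of $\mathcal{A}$ have entries of modulus one and that $\EE|\mathcal{A}(\V)_i|^2=1$. Apply Lemma~\ref{lem:dev} to the rows in $\mathcal{B}$, with $Q=N^2$, $\tau=1/2$ and failure probability $\gamma/(14m)$. Since $\|\V\|_1^2\le9K$, the hypothesis on $m$ makes the last term of that lemma at most $1/4$. Thus $1-E\le(1+E)/2+1/4$, which gives $E\ge1/6$.

In case (a) we use the following inequality \cite[Proposition~5.1]{tropp}. Let $\boldsymbol{\varphi}_1,\dots,\boldsymbol{\varphi}_{m'}$ be independent copies of a real random vector, let $\xi_i$ be independent uniform signs, and let $\mathcal{E}$ be a set of vectors. For $\zeta,t>0$, with probability at least $1-e^{-t^2/2}$,
\begin{equation}
\inf_{\mathbf{u}\in\mathcal{E}}\Bigl(\sum_i\langle\boldsymbol{\varphi}_i,\mathbf{u}\rangle^2\Bigr)^{1/2}\ge\zeta\sqrt{m'}\inf_{\mathbf{u}\in\mathcal{E}}\PP\bigl(|\langle\boldsymbol{\varphi}_1,\mathbf{u}\rangle|\ge2\zeta\bigr)-2w-\zeta t,
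\label{eq:smallball}
\end{equation}
where $w=\EE\sup_{\mathbf{u}\in\mathcal{E}}\langle\sum_i\xi_i\boldsymbol{\varphi}_i/\sqrt{m'},\mathbf{u}\rangle$.

Write $\mathcal{A}(\V)_i=\tilde{\mathbf{b}}_i^T\U^*\V\U^*\tilde{\mathbf{d}}_i$, where $\tilde{\mathbf{b}}_i$ and $\tilde{\mathbf{d}}_i$ are vectors of independent signs. Put $\mathbf{R}=\operatorname{Re}(\U^*\V\U^*)$. We apply \eqref{eq:smallball} to the real-linear functionals $\V\mapsto\operatorname{Re}\mathcal{A}(\V)_i=\tilde{\mathbf{b}}_i^T\mathbf{R}\tilde{\mathbf{d}}_i$. The set $\mathcal{E}$ consists of the unit-norm $\V\in\mathcal{C}$ with $\|\mathbf{R}\|_F^2\ge1/2$. This suffices, because for every unit-norm $\V\in\mathcal{C}$, either $\V$ or $\jj\V$ lies in $\mathcal{E}$.

The variable $Y=\tilde{\mathbf{b}}_i^T\mathbf{R}\tilde{\mathbf{d}}_i$ has $\EE Y^2=\|\mathbf{R}\|_F^2$. The fourth moment bound for sums of random signs, applied twice and combined with Minkowski's inequality, gives $\EE Y^4\le3\EE\|\mathbf{R}\tilde{\mathbf{d}}_i\|_2^4\le9\|\mathbf{R}\|_F^4$. By the Paley-Zygmund inequality, $\PP(|Y|\ge1/2)\ge1/36$ on $\mathcal{E}$.

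To bound $w$, let $\mathbf{F}=\sum_{i\in\mathcal{B}}\xi_i(\U^*\tilde{\mathbf{b}}_i)(\U^*\tilde{\mathbf{d}}_i)^T/\sqrt{m'}$. Each entry of a summand is centered and is a product of two sub-Gaussian variables with absolute constants. It is therefore sub-exponential, and Bernstein's inequality gives
\[
\PP(|\mathbf{F}(x,y)|>s)\le4\exp\bigl(-\kappa_1\min\{s^2,s\sqrt{m'}\}\bigr)
\]
for an absolute constant $\kappa_1>0$. Put $\lambda^2=\kappa_1^{-1}\log(eN^2/K)$, which is at most $m'$ by hypothesis. For $s\ge\lambda$ the tail is at most $4e^{-\kappa_1\lambda s}$. Integration gives $\EE(|\mathbf{F}(x,y)|-\lambda)_+^2\le CK/N^2$. Splitting each entry at level $\lambda$ yields
\[
w\le3\lambda\sqrt K+\Bigl(\sum_{x,y}\EE(|\mathbf{F}(x,y)|-\lambda)_+^2\Bigr)^{1/2}\le C\sqrt{K\log(eN^2/K)} .
\]
Take $\zeta=1/4$ and $t=\sqrt{m'}/72$. The right side of \eqref{eq:smallball} is at least $\sqrt{m'}/288-2w$. For a large enough constant in (a), this is at least $\sqrt{m'}/576$, and $e^{-t^2/2}\le\gamma/(14m)$.
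\end{proof}

\textit{Choice of the index sets.} The $m/2$ odd integers below $m$ are all among $t_1,\dots,t_m$. Let $\mathcal{B}_0$ consist of the indices of those that are at least $m/2$. Then $|\mathcal{B}_0|\ge m/10$.

For $\omega\in[\pi/m,\pi]$, the mean of $\cos\omega t$ over the odd $t<m$ is $\sin(m\omega)/(m\sin\omega)$, with value $-1$ at $\omega=\pi$. This mean is at most $1/2$. Indeed, $m\sin\omega\ge2$ for $\omega\le\pi-\pi/m$, and the mean is nonpositive for larger $\omega$ because $m$ is even. So $|e^{\jj\omega t}-1|^2$ has mean at least $1$ and is bounded by $4$. It follows that at least one fifth of these $t$ satisfy $|e^{\jj\omega t}-1|\ge1/2$. Let $\mathcal{B}_\omega$ be the set of their indices, so that $|\mathcal{B}_\omega|\ge m/10$.

Let $\omega$ range over the points of $[\pi/m,\pi]$ of the form $\pi/m+k/(4m)$ with integer $k\ge0$. There are at most $13m$ of them. By Lemma~\ref{lem:cone}, with probability at least $1-\gamma$, \eqref{eq:cone} holds for $\mathcal{B}_0$ and for all these $\mathcal{B}_\omega$. We work on this event.

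\textit{Channel estimate.} By Theorem~\ref{th:double}, $\X$ is feasible in Step 3 of Algorithm~\ref{alg}. Let $\V=\hat\X-\X$. Feasibility and $\|\hat\X\|_1\le\|\X\|_1$ give
\[
\|\mathcal{A}(\V)\|_2\le2\sigma\sqrt{5M},\qquad \|\V\|_1\le2\sqrt K\|\V\|_F+2\|\X-(\X)_K\|_1 .
\]
If $\V\notin\mathcal{C}$, the second inequality gives $\|\V\|_F\le2\|\X-(\X)_K\|_1/\sqrt K$. If $\V\in\mathcal{C}$, the first inequality, \eqref{eq:cone} and $M<4m$ give $\|\V\|_F\le C\sigma$. This proves \eqref{eq:stable}.

\textit{CFO estimate.} The square root of the objective in Step 4 differs from $(\sum_i|z_i|^2|e^{\jj(\omega-\epsilon)t_i}-1|^2)^{1/2}$ by at most $\sqrt2\|\mathbf{v}\|_2$. Let $\Delta=\operatorname{dist}(\hat\epsilon-\epsilon,2\pi\mathbb{Z})$. Comparing the objective at $\hat\epsilon$ and at $\epsilon$ gives
\begin{equation}
\sum_i|z_i|^2|e^{\jj\Delta t_i}-1|^2\le8\|\mathbf{v}\|_2^2\le32m\sigma^2 .
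\label{eq:resid}
\end{equation}
Suppose that $\Delta\ge\pi/m$. Some grid point $\omega$ is within $1/(4m)$ of $\Delta$, so $|e^{\jj\Delta t_i}-1|\ge1/4$ on $\mathcal{B}_\omega$. Since $\X\in\mathcal{C}$, \eqref{eq:cone} and \eqref{eq:resid} give $\kappa_0\|\X\|_F^2\le512\sigma^2$. This contradicts $\sigma\le\kappa\|\X\|_F$ for small enough $\kappa$. Therefore $\Delta<\pi/m$, and $|e^{\jj\Delta t_i}-1|\ge m\Delta/\pi$ on $\mathcal{B}_0$. Now \eqref{eq:cone} and \eqref{eq:resid} give $\kappa_0(m\Delta/\pi)^2\|\X\|_F^2\le32\sigma^2$, which implies \eqref{eq:cfo}.

\textit{Converse.} We use the packing argument of \cite{fpru}, with $\epsilon=\sigma=0$. We may assume $4K<N^2$. By \cite[Lemma~10.12]{fr}, there are at least $(N^2/(4K))^{K/2}$ subsets of $\mathcal{I}_N^2$ of size $K$ whose pairwise intersections have fewer than $K/2$ elements. Let $\X_i$ be their indicator matrices divided by $K$. Then $\|\X_i\|_1=1$, and $\|\X_i-\X_k\|_1\ge1$ for $i\ne k$.

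Let $\mathcal{M}$ map a real beamspace matrix to its $M$ measurements. Its range has real dimension at most $2M$. Equip the range with the norm $\|\mathbf{y}\|=\min\{\|\W\|_1:\mathcal{M}(\W)=\mathbf{y}\}$. Suppose that $\mathcal{M}(\W)=\mathcal{M}(\X_i-\X_k)$ with $i\ne k$. The channels $\X_i$ and $\X_k+\W$ have the same measurements, and the estimator must return the $K$-sparse matrix $\X_i$. Applying \eqref{eq:stable} to $\X_k+\W$ gives
\[
\frac{1-\|\W\|_1}{\sqrt{2K}}\le\|\X_i-\X_k-\W\|_F\le\frac{C_1\|\W\|_1}{\sqrt K},
\]
where the first inequality follows by restricting to the support of $\X_i-\X_k$. The points $\mathcal{M}(\X_i)$ thus lie in the unit ball and are at least $1/(1+\sqrt2C_1)$ apart. A comparison of volumes bounds their number by $(3+2\sqrt2C_1)^{2M}$, which proves \eqref{eq:converse}. \qed

\end{document}
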